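# Over-Relaxed Communication for Semi-Decentralized Learning: Beyond the Bias–Disagreement Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized federated learning, devices mix their models with their neighbors in every round, and every $H$ rounds a server averages the models of $K$ out of $n$ devices. Returning this average to the sampled devices (S2S) preserves the global average but leaves disagreement. Broadcasting it (S2A) removes disagreement but shifts the global average. We ask whether this trade-off is unavoidable. Within one server round it is, and we compute its exact frontier. Over many rounds, it is better for the sampled devices to *overshoot* the server average by a large factor. This primitive has zero bias, uses only the messages of S2S, and needs no memory. For large components and sparse sampling, it reduces the factor $N\asymp Hn/K$ in the S2S rate to $N^{2/3}$ on rings, $\sqrt{N\log N}$ on grids, and $\sqrt N$ on complete graphs. We prove matching lower bounds on the error of the device models. They cover every bias-free primitive that treats unsampled devices alike, even if the server observes the entire network.

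## 1 Introduction

Federated learning (FL) trains a shared model on data that remain on the devices (McMahan et al. 2017). Its main cost is device-to-server (D2S) communication. Fully-decentralized learning uses cheaper device-to-device (D2D) links instead (Lian et al. 2017), but it cannot reconcile devices in different components of the D2D graph.

Semi-decentralized learning uses both kinds of link. Devices gossip in every round, and a server periodically averages a random sample of their models. The literature distributes this average in two ways:

(i) *Sampled-to-Sampled* (S2S): only the sampled devices adopt it (Chen, Wang, and Brinton 2024);

(ii) *Sampled-to-All* (S2A): every device adopts it (Lin et al. 2021; Guo et al. 2022).

Rodio et al. (2025) compared the two primitives and found opposite weaknesses. S2A perturbs the global average, and this *bias error* adds a heterogeneity term of order $\epsilon^{-2}$ to their bound. S2S has no bias, but it removes only a fraction of about $K/n$ of the *disagreement error*. Its inter-component heterogeneity term is therefore multiplied by $Hn/K$ instead of $H$.

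This raises a question: *how little disagreement can a primitive leave if it may not introduce bias?* S2S looks like the answer, since the sampled devices cannot agree more than perfectly. We show that S2S is optimal for one server round but polynomially suboptimal over many.

**Our contributions.**

- We determine the exact one-round frontier between bias and disagreement over all primitives, linear or not. S2S and S2A are its endpoints (Theorem 1).
- We introduce *over-relaxed* S2S (OS2S) and prove convex and non-convex rates on every graph. The factor $Hn/K$ is replaced by a time $\tau_+$, determined by the return probabilities of the D2D random walk (Theorem 2).
- We prove a lower bound for bias-free primitives in terms of a companion time $\tau_-$ (Theorem 3). The two times coincide when the components are copies of any vertex-transitive graph. On these networks, tuning one scalar is optimal up to an absolute constant.

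## 2 Related Work

The closest work is Rodio et al. (2025), whose model and error decomposition we adopt. Their analysis builds on Koloskova et al. (2020). Without D2D links, S2S is the block averaging process of Caputo, Quattropani, and Sau (2024) and the implicit gossip of Xiang et al. (2024). The latter amplify local gradient updates, but keep the averaging step convex.

Gradient tracking removes heterogeneity assumptions by exchanging additional variables. Wang and Chi (2023) analyze it with full server participation. With sampling, the guarantee of Chen, Wang, and Brinton (2024, Corollary 1) contains a term of order $H(n/K)^2/(p\epsilon)$ in our notation. Corollary 2 replaces it by $\tilde{\mathcal O}(\tau_+/\epsilon)$. Variance-reduced FL also mitigates partial participation (Karimireddy et al. 2020), but it relies on a stateful server whose current model reaches devices before they compute.

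Extrapolation is a familiar tool. It appears in consensus with negative weights (Xiao and Boyd 2004), block Kaczmarz methods (Necoara 2019), and server stepsizes (Jhunjhunwala, Wang, and Joshi 2023). Berthier, Bach, and Gaillard (2020) tune gossip to the spectral dimension of the graph. Closest in spirit, Even et al. (2021) accelerate randomized gossip by taking large steps, set by effective resistances, on an auxiliary variable. For two rings with $K=2$ and constant $H$, their Theorem 5 gives a consensus time of order $n^{3/4}$ in the corresponding continuous-time network. OS2S has time constant $\mathcal O(n^{2/3})$ without an auxiliary variable (Appendix D.3). To our knowledge, the best bias-free D2S primitive has not been studied.

Two technical difficulties arise:

(i) The OS2S matrix has large negative entries and *increases* disagreement. Analyses in which every communication step is non-expansive do not apply.

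(ii) A lower bound must handle arbitrary corrections of either sign, whose effects may cancel at nearby devices.

We resolve both by measuring disagreement in the norm of the D2D Green function. The lower bound uses classical equilibrium potentials (Lyons and Peres 2016). The idea that many small sinks act through their capacity goes back to the crushed-ice problem (Rauch and Taylor 1975).

## 3 Problem Setting

**Network model.** A server is connected to $n\ge4$ devices. The D2D graph is fixed and undirected, with components $\mathcal V_1,\dots,\mathcal V_C$, where $C\ge2$. The smallest component has $m$ devices. The server acts in the rounds $\mathcal H=\{0,H,2H,\dots\}$ and samples $K\ge2$ devices. We set
$$
q:=\frac{K-1}{n-1}\in\Big[\frac K{2n},\frac Kn\Big],\qquad N:=\frac Hq .
$$
Up to a factor of two, $N$ is the mean time between two server contacts of one device.

**Learning task.** The goal is to minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_\xi F_i(x,\xi)$. All devices start at $x^{(0)}$. Let $f^\star=\inf f$ and $f_0=f(x^{(0)})-f^\star<\infty$. In the convex case, let $R_0=\|x^{(0)}-x^\star\|$ for a minimizer $x^\star$.

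**Notation.** The matrix $X\in\mathbb R^{d\times n}$ has the device models as columns. The projectors $\Pi$ and $\Pi_C$ average over all devices and within components, respectively. We write $\bar X=X\Pi$, $\bar x=\frac1n\sum_ix_i$, and $\|x\|_Q^2=x^\top Qx$. The symbols $\mathcal O,\Omega,\Theta,\asymp$ hide absolute constants.

## 4 A Third Communication Primitive for Semi-Decentralized FL

Round $t$ of semi-decentralized SGD has the following steps.

(i) *Local descent:* $X^{(t+1/3)}=X^{(t)}-\eta\nabla F(X^{(t)},\xi^{(t)})$, where column $i$ of $\nabla F$ is the stochastic gradient of device $i$.

(ii) *D2D mixing:* $X^{(t+2/3)}=X^{(t+1/3)}W$. If $t\notin\mathcal H$, then $X^{(t+1)}=X^{(t+2/3)}$.

(iii) *D2S aggregation:* if $t\in\mathcal H$, the server draws a uniform $K$-subset $\mathcal S=\mathcal S^{(t)}$, independently of the past. It computes the average $\hat x$ of the sampled models, and a primitive produces $X^{(t+1)}$.

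**Over-relaxed Sampled-to-Sampled (OS2S).** The server returns $\hat x$ to the sampled devices. For a *gain* $\gamma>0$, they set
$$
x_i^{(t+1)}=x_i^{(t+2/3)}+\gamma\big(\hat x-x_i^{(t+2/3)}\big),\qquad i\in\mathcal S. \tag{1}
$$
The other devices do nothing. Equivalently, $X^{(t+1)}=X^{(t+2/3)}(I-\gamma P_{\mathcal S})$, where $P_{\mathcal S}$ is the orthogonal projector onto zero-sum vectors supported on $\mathcal S$. Every gain preserves the global average, and $\gamma=1$ is S2S.

**General bias-free primitives.** We call a primitive *bias-free* if it has the form
$$
X^{(t+1)}=X^{(t+2/3)}+U^{(t)}(I-\Pi), \tag{2}
$$
where the columns of $U^{(t)}$ outside $\mathcal S^{(t)}$ vanish. The matrix $U^{(t)}$ may be any randomized function of $W$, the objectives, and the history of all devices, including $\mathcal S^{(t)}$. Thus the sampled models change arbitrarily, and a common shift restores the average.

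This class contains every average-preserving primitive in which the unsampled devices apply a common rule $\phi(x_j,\text{message})$ to a broadcast. Indeed, preserving the average for all values of the unobserved $x_j$ forces $\phi(x_j,\text{message})-x_j$ to be independent of $x_j$.

### 4.1 High-level Comparison of S2S, S2A, and OS2S

First consider a single server round $X\mapsto X^+$. Each new model $x_j^+$ may be any measurable function of $\mathcal S$, the sampled models, $x_j$, and randomness independent of $X$.

**Theorem 1 (One-round frontier).** *Let $K<n$. Suppose that, for all $X$,*
$$
\mathbb E\|\bar X^+-\bar X\|_F^2\le \mathsf b\,\|X-\bar X\|_F^2,\qquad
\mathbb E\|X^+-\bar X^+\|_F^2\le \mathsf d\,\|X-\bar X\|_F^2 .
$$
*Then*
$$
\sqrt{K\mathsf b}+\sqrt{\mathsf d}\ \ge\ \sqrt{\frac{n-K}{n-1}} .
$$
*Every pair $(\mathsf b,\mathsf d)$ with equality is attained by a convex combination of S2S and S2A.*

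By this measure, overshooting is harmful. Since $\mathbb EP_{\mathcal S}=q(I-\Pi)$, OS2S has $\mathsf d=1+q\gamma(\gamma-2)$, which exceeds one for $\gamma>2$.

However, OS2S shrinks the expected differences between component averages by the factor $1-\gamma q$ instead of $1-q$. D2D mixing cannot reduce these differences. The disagreement that OS2S adds consists of spikes at individual devices, which D2D mixing does flatten. The best gain is determined by how long a spike persists.

## 5 Unified Convergence Analysis

We use the assumptions of Rodio et al. (2025), with a fixed symmetric mixing matrix.

**Assumption 1 (Smoothness).** Every $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2 (Convexity, for the convex results only).** Every $f_i$ is convex.

**Assumption 3 (Variance).** Stochastic gradients are unbiased, have variance at most $\bar\sigma^2$, and use independent samples across devices and rounds.

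**Assumption 4 (Mixing).** $W$ is symmetric, nonnegative, doubly stochastic, and block diagonal over the components.

We let $p\in[0,1]$ be the largest number with $\|X(W-\Pi_C)\|_F^2\le(1-p)\|X(I-\Pi_C)\|_F^2$ for all $X$.

**Assumption 5 (Heterogeneity).** Whenever all columns of $X$ are equal,
$$
\mathbb E\|\nabla F(X,\xi)(W-\Pi_C)\|_F^2\le n\bar\zeta_{\rm intra}^2,\qquad
\mathbb E\|\nabla F(X,\xi)(\Pi_C-\Pi)\|_F^2\le n\bar\zeta_{\rm inter}^2 .
$$

For $\tau\ge1$, define $\Lambda:=I-W^2$ and the Green function
$$
Q_\tau:=(\Lambda+I/\tau)^{-1}=\sum_{s\ge0}(1+1/\tau)^{-s-1}W^{2s}.
$$
Its entries are nonnegative, $Q_\tau\mathbf 1=\tau\mathbf 1$, and $\frac12I\preceq Q_\tau\preceq\tau I$. The entry $(Q_\tau)_{ii}$ is the squared norm that a unit spike at device $i$ accumulates over about $\tau$ rounds. Let
$$
g_+(\tau):=\max_i(Q_\tau)_{ii},\qquad g_-(\tau):=\max_{\mathcal U}\min_{i\in\mathcal U}(Q_\tau)_{ii},
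$$
where $\mathcal U$ ranges over unions of two distinct components. Our two time scales are
$$
\tau_\pm:=\min\{\tau\ge H:\ \tau^2\ge N g_\pm(\tau)\}. \tag{3}
$$
Each ratio $(Q_\tau)_{ii}/\tau$ is nonincreasing in $\tau$. Hence the inequality in (3) holds for all $\tau\ge\tau_\pm$, and $H\le\tau_-\le\tau_+\le N$.

The analysis rests on two lemmas, in which $Q=Q_\tau$. The first bounds the energy that overshooting injects. The second bounds the energy that any correction can remove.

**Lemma 1 (Injected energy).** *For every $x\perp\mathbf 1$, we have $\mathbb EP_{\mathcal S}x=qx$ and*
$$
\mathbb E\|(P_{\mathcal S}-qI)x\|_Q^2\le q\,g_+(\tau)\|x\|^2 .
$$

**Lemma 2 (Removable energy).** *Restrict vectors and $Q$ to a union $\mathcal U$ of components, with averaging projector $\Pi_{\mathcal U}$. Let $g=\min_{i\in\mathcal U}Q_{ii}$ and $\delta=K\tau/(ng)$. For every fixed $z\perp\mathbf 1$ and every random $u$ supported on $\mathcal S\cap\mathcal U$,*
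$$
\mathbb E\|z+(I-\Pi_{\mathcal U})u\|_Q^2\ge(1-4\delta)\|z\|_Q^2 .
$$

### 5.1 Main Results

In general no device holds $\bar x^{(t)}$, so we measure the error at the device models:
$$
\mathcal E_{\rm cvx}=\frac1{n(T+1)}\sum_{t=0}^T\sum_{i=1}^n\mathbb E\big[f(x_i^{(t)})-f^\star\big],\qquad
\mathcal E_{\rm nc}=\frac1{n(T+1)}\sum_{t=0}^T\sum_{i=1}^n\mathbb E\|\nabla f(x_i^{(t)})\|^2 .
$$
All proofs are in Appendices A–D.

**Theorem 2 (OS2S).** *Under Assumptions 1–5, let $\tau\ge\tau_+$, $\gamma=N/(2\tau)$, and*
$$
Z:=\min\{\tau,1/p\}\,\bar\zeta_{\rm intra}+\tau\,\bar\zeta_{\rm inter}.
$$
*For each target $\epsilon$ below, there is a constant stepsize with the stated guarantee.*

***Convex** ($\epsilon\le LR_0^2$): $\mathcal E_{\rm cvx}\le\epsilon$ after*
$$
T=\mathcal O\Big(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\sqrt L\,Z}{\epsilon^{3/2}}+\frac{L\tau}{\epsilon}\Big)R_0^2 .
$$

***Non-convex** ($\epsilon\le Lf_0$): $\mathcal E_{\rm nc}\le\epsilon$ after*
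$$
T=\mathcal O\Big(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{Z}{\epsilon^{3/2}}+\frac{\tau}{\epsilon}\Big)Lf_0 .
$$
*The same bounds hold for the errors at $\bar x^{(t)}$.*

**Theorem 3 (Bias-free primitives).** *There is an absolute constant $c_0>0$ with the following property. Let $H\ge2$, and let $W$ satisfy Assumption 4. For any positive parameters as below, there are convex quadratic objectives on $\mathbb R^2$ with these parameters and $\bar\sigma=\bar\zeta_{\rm intra}=0$ such that, for every bias-free primitive and every constant stepsize:*

***Convex** ($\epsilon\le c_0\min\{\bar\zeta_{\rm inter}^2/L,\,LR_0^2\}$): $\mathcal E_{\rm cvx}\le\epsilon$ requires*
$$
T=\Omega\big(\tau_-\sqrt L\,\bar\zeta_{\rm inter}R_0^2/\epsilon^{3/2}\big).
$$

***Non-convex** ($\epsilon\le c_0\min\{\bar\zeta_{\rm inter}^2,\,Lf_0\}$): $\mathcal E_{\rm nc}\le\epsilon$ requires*
$$
T=\Omega\big(\tau_-\bar\zeta_{\rm inter}Lf_0/\epsilon^{3/2}\big).
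$$
*For S2S, both bounds hold with $N$ in place of $\tau_-$.*

**Corollary 1 (Optimality).** *If $g_+\le\kappa g_-$, then $\tau_+\le\kappa\tau_-$. In particular, if the components are copies of one vertex-transitive weighted graph, then $\tau_+=\tau_-=:\tau_\star$. With Metropolis–Hastings weights:*

| Components, each of size $m$ | Order of $g_\pm(\tau)$ | Order of $\tau_\star$ |
|---|---|---|
| Ring | $\sqrt\tau+\tau/m$ | $H+N/m+N^{2/3}$ |
| Periodic square grid | $\log(1+\tau)+\tau/m$ | $H+N/m+\sqrt{N\log(1+N)}$ |
| Complete graph | $1+\tau/m$ | $H+N/m+\sqrt N$ |

*With these weights, the bound $\tau_+=\mathcal O(H+N/m+N^{2/3})$ holds on every network whose degrees within each component differ by at most a constant factor.*

Consider such a vertex-transitive network with $H\ge2$, exact gradients, and $\bar\zeta_{\rm intra}\le\bar\zeta_{\rm inter}$. For small $\epsilon$, the best bias-free primitive then has non-convex complexity $\Theta(\tau_\star\bar\zeta_{\rm inter}Lf_0/\epsilon^{3/2})$, and OS2S attains it.

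If the local step may also be changed, OS2S combines with the standard technique of gradient accumulation and repeated gossip (Lu and De Sa 2021).

**Corollary 2 (Gradient accumulation).** *Under Assumptions 1 and 3–5, let $\bar\zeta^2=\bar\zeta_{\rm intra}^2+\bar\zeta_{\rm inter}^2$ and $\epsilon\le Lf_0$. OS2S with gradient accumulation reaches non-convex error $\epsilon$, averaged over its outer iterates, after*
$$
T=\mathcal O\Big(\frac{\bar\sigma^2}{n\epsilon^2}+\frac{\tau_+}{\epsilon}\log\big(2\tau_+(1+\bar\zeta^2/\epsilon)\big)\Big)Lf_0 .
$$

### 5.2 Discussion

The table compares the heterogeneity terms of the non-convex bounds, omitting the factor $Lf_0$. The first two rows are from Rodio et al. (2025, Theorems 1–2).

| Primitive | Coefficient of $\epsilon^{-2}$ | Coefficient of $\epsilon^{-3/2}$ |
|---|---|---|
| S2S | $0$ | $q^{-1/2}\bar\zeta_{\rm intra}/p+N\bar\zeta_{\rm inter}$ |
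| S2A | $\frac{n-K}{K(n-1)}\big(\frac{\bar\zeta_{\rm intra}^2}{Hp^2}+H\bar\zeta_{\rm inter}^2\big)$ | $\bar\zeta_{\rm intra}/p+H\bar\zeta_{\rm inter}$ |
| OS2S | $0$ | $\min\{\tau_+,1/p\}\bar\zeta_{\rm intra}+\tau_+\bar\zeta_{\rm inter}$ |

Their bounds end with $1/(p\epsilon)$, whereas ours ends with $\tau_+/\epsilon$. Our last term is absorbed once $\epsilon\le\bar\zeta_{\rm inter}^2$.

**Effect of sampling rate and server period.** The inter-component term of S2S is linear in both $n/K$ and $H$. For OS2S on large complete components, it grows only as $\sqrt{Hn/K}$, as long as $H\le n/K$.

**Effect of topology.** For S2S, the factor $N$ in Theorem 3 is the same on every graph. Overshooting is what allows D2D links to reduce it. The benefit is governed by return probabilities and persists as $p\to0$.

**Effect of the gain.** Theorem 2 needs only an upper bound on $\tau_+$. A small constant times $\min\{n/K,\,m,\,N^{1/3}\}$ is a valid gain on all the nearly regular networks of Corollary 1. Nobody needs to know which devices share a component.

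### 5.3 Theoretical Regimes

**R1. Enough mixing per period, $qH\ge g_+(H)$.** Here $\tau_+=H$ and the trade-off disappears. OS2S has zero bias, and its $\epsilon^{-3/2}$ terms are no larger than those of S2A. Suppose the components are identical and $K$ is a large enough multiple of $C$. Then a period of order $n/K$ suffices on complete graphs, and one of order $(n/K)^2$ suffices on rings.

**R2. Sparse sampling and large components, $H\ll\tau_\star\ll N$.** OS2S improves on S2S by the factor $N/\tau_\star$. The remaining factor $\tau_\star/H$ is the price of zero bias.

**R3. Small components.** If two components have bounded size, then $Q_\tau\succeq\tau\Pi_C$ gives $\tau_-=\Omega(N)$. No bias-free primitive improves the order of the factor $N$.

## 6 Conclusion

The bias–disagreement trade-off is exact for one server round, but minimizing disagreement round by round is the wrong design rule. A bias-free primitive should overshoot as far as the D2D network can absorb.

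Our results are theoretical and concern fixed symmetric mixing matrices. The lower bound assumes constant stepsizes, and it applies to the device models rather than their average. On strongly irregular networks, $\tau_-$ and $\tau_+$ may differ, and we do not determine the optimum there.

# Appendix

Appendix A contains the common tools. Appendices B and C prove Theorems 2 and 3. Appendix D proves Theorem 1 and the corollaries.

## A Unified Framework

### A.1 Descent Lemma

Let $\Xi^{(t)}=\frac1n\mathbb E\|X^{(t)}-\bar X^{(t)}\|_F^2$. The following standard inequalities are Lemmas 3–4 of Rodio et al. (2025) with zero bias; see also Koloskova et al. (2020, Lemmas 8 and 11).

**Lemma 3 (Descent).** *Let Assumptions 1 and 3 hold and $\eta\le1/(4L)$. Suppose that $\bar x^{(t+1)}=\bar x^{(t)}-\frac\eta n\sum_i\nabla F_i(x_i^{(t)},\xi_i^{(t)})$. Then*
$$
\mathbb Ef(\bar x^{(t+1)})\le\mathbb Ef(\bar x^{(t)})-\frac\eta4\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\frac{\eta^2L\bar\sigma^2}{2n}+\eta L^2\Xi^{(t)} .
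$$
*Under Assumption 2, also*
$$
\mathbb E\|\bar x^{(t+1)}-x^\star\|^2\le\mathbb E\|\bar x^{(t)}-x^\star\|^2-\eta\,\mathbb E[f(\bar x^{(t)})-f^\star]+\frac{\eta^2\bar\sigma^2}n+\frac{3\eta L}2\Xi^{(t)} .
$$

### A.2 Proof of Lemma 1

Let $\pi_k$ be the probability that $k$ given devices are all sampled. Then $\pi_2=Kq/n$ and $(n-k)\pi_{k+1}=(K-k)\pi_k$. In particular, $\pi_3\le q\pi_2$.

For a pair $a=\{i,j\}$, put $z_a=(x_i-x_j)(e_i-e_j)$, where the $e_i$ are the standard basis vectors. Since $x\perp\mathbf 1$,
$$
KP_{\mathcal S}x=\sum_{a\subseteq\mathcal S}z_a,\qquad \sum_az_a=nx,\qquad \sum_{a\ni i}z_a=nx_i(I-\Pi)e_i+x .
$$
The first two identities give $\mathbb EP_{\mathcal S}x=qx$.

For any pairs $a,b$, checking the cases $|a\cap b|=0,1,2$ shows that
$$
\pi_{|a\cup b|}=\pi_4+(\pi_3-\pi_4)|a\cap b|+(\pi_2-2\pi_3+\pi_4)\mathbb 1_{a=b}.
$$
Consequently,
$$
K^2\,\mathbb E\|P_{\mathcal S}x\|_Q^2=\pi_4n^2\|x\|_Q^2+(\pi_3-\pi_4)\sum_i\Big\|\sum_{a\ni i}z_a\Big\|_Q^2+(\pi_2-2\pi_3+\pi_4)\sum_a\|z_a\|_Q^2 .
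$$

Write $g=g_+(\tau)$. We have $\|(I-\Pi)e_i\|_Q^2=Q_{ii}-\tau/n\le g$. Since $Q_{ij}\ge0$, we also have $\|e_i-e_j\|_Q^2\le2g$. Hence
$$
\sum_i\Big\|\sum_{a\ni i}z_a\Big\|_Q^2\le n^2g\|x\|^2+3n\|x\|_Q^2,\qquad \sum_a\|z_a\|_Q^2\le2ng\|x\|^2 .
$$
Using $0\le\pi_4\le\pi_3\le\pi_2$,
$$
\begin{aligned}
K^2\,\mathbb E\|P_{\mathcal S}x\|_Q^2
&\le n\big[(n-3)\pi_4+3\pi_3\big]\|x\|_Q^2+n\big[(n-2)\pi_3+2\pi_2\big]g\|x\|^2\\
&=nK\pi_3\|x\|_Q^2+nK\pi_2\,g\|x\|^2\\
&\le K^2\big(q^2\|x\|_Q^2+qg\|x\|^2\big).
\end{aligned}
$$
Divide by $K^2$ and subtract the squared mean $q^2\|x\|_Q^2$. ∎

### A.3 Proof of Lemma 2

Write $S=\mathcal S\cap\mathcal U$, $M=Q^{-1}$, and $a_{ij}=(W^2)_{ij}$. Then
$$
y^\top My=\sum_{i<j}a_{ij}(y_i-y_j)^2+\|y\|^2/\tau .
$$

*Equilibrium potential.* Let $h$ be the unique minimizer of $h^\top Mh$ subject to $h=1$ on $S$. Truncation to $[0,1]$ does not increase this form, so $0\le h\le1$.

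By optimality, $\psi:=Mh$ vanishes outside $S$. For $i\in S$, we have $\psi_i=1/\tau+\sum_ja_{ij}(1-h_j)\ge0$. Since $h=Q\psi$ and $Q$ has nonnegative entries, $1=h_i\ge g\psi_i$ on $S$. Each device is sampled with probability $K/n$, and the rows of $Q$ sum to $\tau$. Therefore
$$
\mathbb E\psi_i\le\frac K{ng}=\frac\delta\tau,\qquad \mathbb Eh_i\le\delta . \tag{4}
$$

*Cross term.* Put $y=Qz$, so that $y\perp\mathbf 1$. Let $yh$ denote the entrywise product, and let $J=\|yh\|_M$. Since $u$ is supported on $S$,
$$
|\langle u,y\rangle|=|\langle u,yh\rangle|\le J\|u\|_Q .
$$
Substituting $2y_iy_j=y_i^2+y_j^2-(y_i-y_j)^2$ into $J^2=\sum_{i,j}M_{ij}h_ih_jy_iy_j$ gives
$$
J^2=\sum_iy_i^2h_i\psi_i+\sum_{i<j}a_{ij}h_ih_j(y_i-y_j)^2 .
$$
By (4) and $0\le h\le1$, we obtain $\mathbb EJ^2\le\delta\,y^\top My=\delta\|z\|_Q^2$.

*Quadratic term.* We have $\langle\mathbf 1,u\rangle^2=\langle h,u\rangle^2\le(\sum_i\psi_i)\|u\|_Q^2$. Put $D=\tau\sum_i\psi_i/|\mathcal U|$. Then
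$$
\|(I-\Pi_{\mathcal U})u\|_Q^2=\|u\|_Q^2-\frac{\tau\langle\mathbf 1,u\rangle^2}{|\mathcal U|}\ge(1-D)\|u\|_Q^2 .
$$
By (4) and Markov's inequality, $D\le1/2$ with probability at least $1-2\delta$. On this event,
$$
\|z+(I-\Pi_{\mathcal U})u\|_Q^2\ge\|z\|_Q^2-2J\|u\|_Q+\tfrac12\|u\|_Q^2\ge\|z\|_Q^2-2J^2 .
$$
Off this event, the left side is nonnegative. Taking expectations proves the lemma. ∎

## B Convergence Analysis of OS2S

Fix $\tau\ge\tau_+$ and $\gamma=N/(2\tau)$, and write $Q=Q_\tau$. By (3),
$$
\theta:=\gamma q=\frac H{2\tau}\le\frac12,\qquad \gamma^2q\,g_+(\tau)=\frac H4\cdot\frac{Ng_+(\tau)}{\tau^2}\le\frac H4 . \tag{5}
$$

### B.1 Disagreement Error

**Lemma 4.** *If $\eta\le1/(32L\tau)$ and $T\ge H$, then $\bar\Xi:=\frac1{T+1}\sum_{t=0}^T\Xi^{(t)}\le2^{11}\eta^2Z^2$.*

*Proof.* Let $Y=X(I-\Pi)$. Then $Y^{(0)}=0$ and
$$
Y^{(t+2/3)}=Y^{(t)}W+D^{(t)},\qquad D^{(t)}:=-\eta\nabla F(X^{(t)},\xi^{(t)})(W-\Pi).
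$$
For $t\in\mathcal H$,
$$
Y^{(t+1)}=(1-\theta)Y^{(t+2/3)}+\Delta^{(t)},\qquad \Delta^{(t)}:=-\gamma Y^{(t+2/3)}(P_{\mathcal S^{(t)}}-qI).
$$
Split $Y=A+B$. Both parts start at zero and follow this linear recursion. The part $A$ receives only the inputs $D^{(t)}$, and $B$ receives only the inputs $\Delta^{(t)}$. We use the seminorms
$$
[Y]^2=\sum_{t=0}^T\mathbb E\|Y^{(t)}\|_F^2,\qquad [Y]_{\mathcal H}^2=H\sum_{t\in\mathcal H,\,t<T}\mathbb E\|Y^{(t+2/3)}\|_F^2 .
$$
They are finite by Assumptions 1 and 3.

*Sampling noise.* The input $\Delta^{(t)}$ contributes $(1-\theta)^{\lfloor j/H\rfloor}\Delta^{(t)}W^j$ to $B^{(t+1+j)}$. By Lemma 1, these inputs are martingale differences. Cross terms therefore vanish, and
$$
[B]^2\le\sum_{t\in\mathcal H,\,t<T}\mathbb E\operatorname{tr}\big(\Delta^{(t)}\Sigma\Delta^{(t)\top}\big),\qquad \Sigma:=\sum_{j\ge0}(1-\theta)^{2\lfloor j/H\rfloor}W^{2j}.
$$
On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, the eigenvalue of $\Sigma$ is at most $\min\{1/\lambda,2\tau\}\le3/(\lambda+1/\tau)$. Thus $\Sigma\preceq3Q$. Applying Lemma 1 to each row and using (5) gives $[B]^2\le\frac34[Y]_{\mathcal H}^2$.

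Between server steps, $\|B\|_F$ does not increase. Also $B^{(2/3)}=0$. Hence $[B]_{\mathcal H}\le[B]$, and so $[B]\le\frac{\sqrt3}2([A]_{\mathcal H}+[B])$. This yields
$$
[B]\le7[A]_{\mathcal H}. \tag{6}
$$

*Gradient inputs.* Write $D^{(s)}=D_1^{(s)}+D_2^{(s)}+D_3^{(s)}$, where
$$
D_1^{(s)}=-\eta\nabla F(\bar X^{(s)},\xi^{(s)})(W-\Pi_C),\qquad D_2^{(s)}=-\eta\nabla F(\bar X^{(s)},\xi^{(s)})(\Pi_C-\Pi).
$$
By Assumption 1, the remainder satisfies $\|D_3^{(s)}\|_F\le\eta L\|Y^{(s)}\|_F$.

Put $k_j=(1-\theta)^{\lfloor j/H\rfloor}$. The contribution of $D^{(s)}$ to $A^{(t+2/3)}$ is $D^{(s)}W^{t-s}$ times a scalar in $[0,k_{t-s}]$. For every $s$,
$$
\sum_{t\ge s}k_{t-s}=H\sum_{t\in\mathcal H,\,t\ge s}k_{t-s}=\frac H\theta=2\tau . \tag{7}
$$
Since $D_1^{(s)}\Pi_C=0$, we have $\|D_1^{(s)}W^j\|_F\le(1-p)^{j/2}\|D_1^{(s)}\|_F$. Moreover, $\sum_j(1-p)^{j/2}\le2/p$. By Minkowski's inequality and Assumption 5, the inputs $D_1$ and $D_2$ contribute at most $2\sqrt n\,\eta Z$ to $A^{(t+2/3)}$ in root mean square.

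By Cauchy–Schwarz, the contribution of the inputs $D_3$ has squared norm at most
$$
2\tau\eta^2L^2\sum_{s\le t}k_{t-s}\|Y^{(s)}\|_F^2 .
$$
Now sum over $t$, using (7), $\|A^{(t+1)}\|_F\le\|A^{(t+2/3)}\|_F$, and $H\lceil T/H\rceil\le2T$. This gives
$$
\max\{[A],[A]_{\mathcal H}\}\le2\sqrt{2nT}\,\eta Z+2\tau\eta L[Y].
$$
Together with (6), we obtain $[Y]\le16\sqrt{2nT}\,\eta Z+16\tau\eta L[Y]$. Since $16\tau\eta L\le1/2$, it follows that $[Y]^2\le2^{11}nT\eta^2Z^2$. ∎

### B.2 Proof of Theorem 2

OS2S preserves the average, so Lemma 3 applies.

*Convex objectives.* Smoothness gives $\frac1n\sum_if(x_i)\le f(\bar x)+\frac L{2n}\|X-\bar X\|_F^2$. Telescoping Lemma 3 bounds both $\mathcal E_{\rm cvx}$ and the error at $\bar x$ by
$$
\frac{R_0^2}{\eta(T+1)}+\frac{\eta\bar\sigma^2}n+2L\bar\Xi .
$$
Take $\eta$ to be a small absolute constant times $\min\{1/(L\tau),\ n\epsilon/\bar\sigma^2,\ \sqrt{\epsilon/L}/Z\}$. By Lemma 4, the last two terms sum to at most $\epsilon/2$. It then suffices to take $T\ge2R_0^2/(\eta\epsilon)$.

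*Non-convex objectives.* Use $\|\nabla f(x_i)\|^2\le2\|\nabla f(\bar x)\|^2+2L^2\|x_i-\bar x\|^2$. Both errors are then at most
$$
\frac{8f_0}{\eta(T+1)}+\frac{4\eta L\bar\sigma^2}n+10L^2\bar\Xi .
$$
Take $\eta$ to be a small absolute constant times $L^{-1}\min\{1/\tau,\ n\epsilon/\bar\sigma^2,\ \sqrt\epsilon/Z\}$, and take $T\ge16f_0/(\eta\epsilon)$.

In both cases, the restriction on $\epsilon$ ensures $T\ge\tau\ge H$, as Lemma 4 requires. ∎

## C Lower Bound for Bias-Free Primitives

Let $\mathcal U$ be a union of two components attaining $g_-(\tau_-)$. Let $v\in\mathbb R^{\mathcal U}$ be a unit vector that is orthogonal to $\mathbf 1$ and constant on each of the two components. Then $Wv=v$. We extend $v$ by zero outside $\mathcal U$ when needed.

### C.1 Disagreement under a Constant Drift

**Lemma 5.** *Let $H,T\ge2$ and $\alpha,\omega\ge0$. Consider a process in $\mathbb R^{\mathcal U}$ with $y_0=0$ and*
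$$
y_{t+2/3}=(1-\alpha)Wy_t+\omega v,\qquad y_{t+1}=y_{t+2/3}+(I-\Pi_{\mathcal U})u_t .
$$
*For $t\notin\mathcal H$, let $u_t=0$. For $t\in\mathcal H$, let $u_t$ be supported on $\mathcal S^{(t)}$, which is independent of $y_t$. Put $s=\min\{\tau_-,T\}$ and $\mathcal R^2=\frac1{T+1}\sum_{t=0}^T\mathbb E\|y_t\|^2$. Then, for an absolute constant $c_1$,*
$$
\omega\le c_1(1/s+\alpha)\mathcal R . \tag{8}
$$

*Proof.* We may assume $\mathcal R<\infty$.

*Case 1: $s\le32H$.* Let $\ell=\lfloor\min\{H,T\}/2\rfloor$, so that $\ell\ge s/96$. At least half of the integers $t\in[1,T-\ell]$ have $t\bmod H\in[1,H-\ell]$. There are thus at least $(T+1)/6$ such times.

For each of them, rounds $t,\dots,t+\ell-1$ contain no server step, so
$$
\ell\omega=\langle v,y_{t+\ell}-y_t\rangle+\alpha\sum_{j=t}^{t+\ell-1}\langle v,y_j\rangle .
$$
Summing over these $t$ and taking expectations gives $\ell\omega\le6(2+\alpha\ell)\mathcal R$. This implies (8).

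*Case 2: $s>32H$.* Now $\tau_->H$, so $\tau_-^2=Ng_-(\tau_-)$ by continuity. Let $Q=Q_s$. Monotonicity of $(Q_\tau)_{ii}/\tau$ gives
$$
\min_{i\in\mathcal U}Q_{ii}\ge\frac s{\tau_-}g_-(\tau_-)\ge\frac{s^2}N .
$$
Hence Lemma 2 applies with $\delta\le2H/s$.

Set $\ell=\lfloor s/32\rfloor$ and $\beta=\ell\omega/4$, so that $s\omega\le256\beta$. We track the shifted energy
$$
\Phi_t=\mathbb E\|z_t\|_Q^2,\qquad z_t=y_t+\beta v .
$$
We have $z_{t+2/3}=Wz_t+(\omega v-\alpha Wy_t)$. Since $\Lambda v=0$ and $Q\Lambda\preceq I$,
$$
\|Wz_t\|_Q^2=\|z_t\|_Q^2-y_t^\top Q\Lambda y_t\ge\|z_t\|_Q^2-\|y_t\|^2 .
$$
Since $Qv=sv$ and $\|Q\|\le s$,
$$
\langle Wz_t,\,Q(\omega v-\alpha Wy_t)\rangle\ge s\omega(\beta-\|y_t\|)-s\alpha(\beta+\|y_t\|)\|y_t\| .
$$
Expand $\|z_{t+2/3}\|_Q^2$ and drop the remaining nonnegative square. In server rounds, apply Lemma 2 conditionally on $y_t$. We obtain
$$
\Phi_{t+1}\ge\lambda_t(\Phi_t+2s\omega\beta-r_t),
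$$
where $\lambda_t=1-8H/s$ for $t\in\mathcal H$, $\lambda_t=1$ otherwise, and
$$
r_t=\mathbb E\big[\|y_t\|^2+2s\omega\|y_t\|+2s\alpha(\beta+\|y_t\|)\|y_t\|\big].
$$

Any $\ell$ consecutive rounds contain at most $\ell/H+1\le s/(16H)$ server steps. All products of the $\lambda_t$ within such a window therefore lie in $[1/2,1]$. Unrolling the recursion and using $\Phi_{t-\ell}\ge0$, we get for $\ell\le t\le T$
$$
4s\beta^2-\sum_{j=t-\ell}^{t-1}r_j\ \le\ \Phi_t\ \le\ 2s\big(\beta^2+\mathbb E\|y_t\|^2\big).
$$
Average over these values of $t$, of which there are at least $(T+1)/2$. With $\mathcal R'=(1+s\alpha)\mathcal R$,
$$
\beta^2\le2\mathcal R^2+\tfrac1{32}\big[\mathcal R^2+2s\omega\mathcal R+2s\alpha(\beta+\mathcal R)\mathcal R\big]\le3\mathcal R'^2+16\beta\mathcal R' .
$$
Thus $\beta\le17\mathcal R'$, and (8) follows from $s\omega\le256\beta$. ∎

### C.2 Proof of Theorem 3

Write $\zeta=\bar\zeta_{\rm inter}$. Start at the origin, and take
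$$
f_i(a,b)=\frac L2a^2-\sqrt n\,\zeta v_i\,a+\frac\mu2(b-R)^2 .
$$
The parameters are chosen as follows.

- Convex case: $R=R_0$, $\mu=32\epsilon/R_0^2$, and $\epsilon'=2L\epsilon$.
- Non-convex case: $\mu=8\epsilon/f_0$, $R^2=2f_0/\mu$, and $\epsilon'=\epsilon$.

For small $c_0$ we have $\mu\le L/2$. The global objective is $\frac L2a^2+\frac\mu2(b-R)^2$, and all assumptions hold with the required constants.

Suppose that the error is at most $\epsilon$. The error at time zero is $16\epsilon$, so $T\ge15$.

*The stepsize cannot be small.* The primitive preserves the average, so $\bar b^{(t)}-R=-(1-\eta\mu)^tR$. If $\eta\mu T\le1/2$, then $|\bar b^{(t)}-R|\ge R/2$ for all $t\le T$. Jensen's inequality would then make the error at least $4\epsilon$. Hence
$$
\eta T>\frac1{2\mu}\ge\frac1L . \tag{9}
$$

*The stepsize cannot be large.* Let $y_t$ be the vector of first coordinates, restricted to $\mathcal U$ and centered there. Centering removes the common shift in (2). Thus Lemma 5 applies with $\alpha=\eta L$ and $\omega=\eta\sqrt n\,\zeta$. The error bound gives $\mathcal R\le\sqrt{n\epsilon'}/L$, so
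$$
\eta\zeta\le c_1\Big(\frac1{sL}+\eta\Big)\sqrt{\epsilon'} .
$$
For small $c_0$ we have $c_1\sqrt{\epsilon'}\le\zeta/2$. Therefore
$$
\eta s\le\frac{2c_1\sqrt{\epsilon'}}{L\zeta}\le\frac1L . \tag{10}
$$
Comparing (9) and (10) shows that $s<T$, so $s=\tau_-$. Dividing (9) by (10) then gives
$$
T\ge\frac{\tau_-L\zeta}{4c_1\mu\sqrt{\epsilon'}} .
$$
This is the claim in both cases.

*The bound for S2S.* It suffices to prove (8) with $s=\min\{N,T\}$. Case 1 is unchanged. In Case 2, let $\nu_t=\mathbb E\langle v,y_t\rangle$. Since $\mathbb EP_{\mathcal S}v=qv$,
$$
\nu_{t+1}=(1-q\mathbb 1_{t\in\mathcal H})(\nu_t+\omega-\alpha\nu_t).
$$
As $q\le H/s$, products of the prefactors over $\ell=\lfloor s/32\rfloor$ rounds again lie in $[1/2,1]$. Hence
$$
\frac{\ell\omega}2\le|\nu_t|+|\nu_{t-\ell}|+\alpha\sum_{j=t-\ell}^{t-1}|\nu_j| .
$$
Averaging over $\ell\le t\le T$ gives $\ell\omega\le4(2+\alpha\ell)\mathcal R$, which implies (8). ∎

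## D Additional Theoretical Results

### D.1 Proof of Theorem 1

We reduce to linear rules through a Gaussian prior, as in team decision theory (Radner 1962).

Let only the first row of $X$ be nonzero. Its entries are $x_i=w+w_i$, where $w\sim\mathcal N(0,R^2)$ and the $w_i\sim\mathcal N(0,1)$ are independent. Then $\mathbb E\|X-\bar X\|_F^2=n-1$. We count only the errors in the first row.

Condition on $\mathcal S$, the sampled values, and the auxiliary randomness. Subtract the conditional mean from the $k=n-K$ unsampled values. The result is a vector $y\sim\mathcal N(0,I+\nu\mathbf 1\mathbf 1^\top)$, where $\nu=1/(K+R^{-2})$.

Project every output in conditional $L^2$ onto the linear span of the $y_j$. Sampled outputs are constants, so they project to zero. An unsampled output depends only on $y_j$. Since $\mathbb E[y_l\mid y_j]$ is a multiple of $y_j$ for every $l$, its projection has the form $a_jy_j$.

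Projection does not increase second moments. The conditional bias and disagreement errors are therefore at least
$$
\frac1n\mathbb E\Big(\sum_j(1-a_j)y_j\Big)^2\qquad\text{and}\qquad\mathbb E\Big[\sum_ja_j^2y_j^2-\frac1n\Big(\sum_ja_jy_j\Big)^2\Big].
$$
Both expressions are convex and symmetric in $(a_j)$. Replacing each $a_j$ by their mean $\bar a$ cannot increase them. This gives the lower bounds $(1-\bar a)^2\kappa_1$ and $\bar a^2\kappa_2$, where
$$
\kappa_1=\frac{k+\nu k^2}n,\qquad\kappa_2=k(1+\nu)-\kappa_1 .
$$
Remove the conditioning and apply Minkowski's inequality:
$$
\sqrt{\frac{(n-1)\mathsf b}{\kappa_1}}+\sqrt{\frac{(n-1)\mathsf d}{\kappa_2}}\ge\sqrt{\mathbb E(1-\bar a)^2}+\sqrt{\mathbb E\bar a^2}\ge1 .
$$
As $R\to\infty$, we have $\kappa_1\to k/K$ and $\kappa_2\to k$. This proves the inequality.

For attainment, S2S has $(\mathsf b,\mathsf d)=(0,\frac{n-K}{n-1})$, and S2A has $(\frac{n-K}{K(n-1)},0)$ (Rodio et al. 2025, Lemmas 8 and 11). By linearity, the combination with weight $\beta\in[0,1]$ on S2A has
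$$
\mathsf b=\beta^2\frac{n-K}{K(n-1)},\qquad \mathsf d=(1-\beta)^2\frac{n-K}{n-1}.
$$
These pairs trace the whole frontier. ∎

### D.2 Proof of Corollary 1

Since $g_+(\tau)/\tau$ is nonincreasing and $\kappa\ge1$,
$$
Ng_+(\kappa\tau_-)\le\kappa Ng_+(\tau_-)\le\kappa^2\tau_-^2 .
$$
Hence $\tau_+\le\kappa\tau_-$. For copies of a vertex-transitive graph, all diagonal entries of $Q_\tau$ are equal, so we may take $\kappa=1$.

*The three topologies.* In each case $g_\pm(\tau)=\frac1m\sum_j(\lambda_j+1/\tau)^{-1}$, where the $\lambda_j$ are the eigenvalues of $\Lambda$ on one component. For a complete graph, they are $0,1,\dots,1$.

A ring or a periodic grid is a torus of dimension $D=1$ or $2$ and side $k\ge3$. There $W\succeq-\frac35I$, so $\Lambda$ and $I-W$ are comparable. Fourier diagonalization gives $\lambda_j\asymp\|j\|^2/k^2$ for $j\in\mathbb Z^D\cap(-k/2,k/2]^D$. Thus
$$
g_\pm(\tau)\asymp\frac\tau m+\frac1m\sum_{1\le r\le k/2}r^{D-1}\min\Big\{\tau,\frac{k^2}{r^2}\Big\}.
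$$
Splitting the sum at $r=k/\sqrt\tau$ gives the middle column of the table. Solving (3) gives the last column.

*Nearly regular networks.* We use a classical shortest-path argument (see Aldous and Fill 2002). Suppose the degrees in the component of $i$ lie in $[d_0,\varrho d_0]$, with $d_0\ge1$. If there are isolated devices, then $m=1$ and the claim follows from $\tau_+\le N$.

Let $r=(1+1/\tau)^{-1/2}$. Entrywise, $Q_\tau\le\sum_{k\ge0}r^{k+1}W^k=(r^{-1}I-W)^{-1}$. Also $r^{-1}\ge1+1/(3\tau)$. The variational formula for a diagonal entry of an inverse gives
$$
\frac1{(Q_\tau)_{ii}}\ge\min_{y:\,y_i=1}\Big\{\sum_{j<l}W_{jl}(y_j-y_l)^2+\frac{\|y\|^2}{3\tau}\Big\}.
$$
Fix $y$, and let $\mathcal A$ be the set of devices in the component with $y_j>1/2$. The second term is at least $|\mathcal A|/(12\tau)$. Every edge of the component has weight at least $1/(2\varrho d_0)$. There are three cases.

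- If $\mathcal A$ is the whole component, the total is at least $m/(12\tau)$.
- If $|\mathcal A|\le d_0/2$, then $i$ has at least $d_0/2$ neighbors outside $\mathcal A$. The first term is then at least $1/(16\varrho)$.
- Otherwise, take a shortest path from $i$ to the complement of $\mathcal A$, and let $k$ be its length. The neighborhoods of its first $k-1$ vertices lie in $\mathcal A$ and cover each device at most three times. Thus $k\le1+3|\mathcal A|/d_0\le5|\mathcal A|/d_0$. By Cauchy–Schwarz along the path, the first term is at least $1/(40\varrho|\mathcal A|)$. The total is then at least $1/(11\sqrt{\varrho\tau})$.

Therefore $g_+(\tau)\le12\tau/m+16\varrho+11\sqrt{\varrho\tau}$. For constant $\varrho$, definition (3) gives the claim. ∎

### D.3 Proof of Corollary 2

*Consensus.* Use the notation of Appendix B with $\tau=\tau_+$. Consider $H$ gradient-free rounds that end with a server step, applied to $y\perp\mathbf 1$. By Lemma 1 and (5), the expected squared $Q$-norm of the result is at most
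$$
(1-\theta)^2\|W^Hy\|_Q^2+\frac H4\|W^Hy\|^2 .
$$
On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, the ratio of this expression to $\|y\|_Q^2$ is
$$
(1-\lambda)^H\Big[(1-\theta)^2+\frac\theta2+\frac{H\lambda}4\Big]\le(1-\theta)\,e^{-H\lambda}\Big(1+\frac{H\lambda}2\Big)\le1-\theta .
$$
Let $R$ be a multiple of $H$. Since $\frac12I\preceq Q\preceq\tau I$, a block of $R$ such rounds multiplies the disagreement error by at most
$$
\chi:=2\tau e^{-R/(2\tau)} .
$$

*Optimization.* An outer iteration takes $2R$ rounds and ends with a server round. During the first $R$ rounds, each device averages $R$ stochastic gradients at its current model, and server steps are skipped. In the last of these rounds, the devices take one step with $\eta=1/(4L)$ and mix once. The remaining $R$ rounds run OS2S without gradients.

The decomposition of $D^{(s)}$ in Lemma 4, together with Jensen's inequality for the mini-batch, gives
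$$
\Xi^{\rm next}\le3\chi\big[(1+\eta^2L^2)\,\Xi+\eta^2\bar\zeta^2\big].
$$
If $\chi\le1/8$, induction yields $L^2\Xi\le\chi\bar\zeta^2$ at all outer iterates.

Lemma 3 applies to the outer iterations, with variance $\bar\sigma^2/R$. As in Appendix B.2, the error averaged over $M$ outer iterates is at most
$$
\frac{32Lf_0}M+\frac{\bar\sigma^2}{nR}+10\chi\bar\zeta^2 .
$$
This is at most $\epsilon$ for suitable
$$
M=\mathcal O\Big(\frac{Lf_0}\epsilon\Big),\qquad R=\mathcal O\Big(\frac{\bar\sigma^2}{n\epsilon}+\tau\log\big(2\tau(1+\bar\zeta^2/\epsilon)\big)\Big).
$$
The total number of rounds is $\mathcal O(RM)$. ∎
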